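# A Converse Theorem for Markov Automata Games: Group Rationality for All Rewards Forces a Markov Twin

Claude

*Autonomous unpublished manuscript*

## Abstract

Every equilibrium of a Markov learning automata game is optimal, and small examples show that this can fail without the Markov property. We determine exactly when it fails. Consider a process with finitely many observations and actions and arbitrary dependence on history, in which every observation can occur under every policy. We prove that its pure equilibria are optimal among pure policies for every reward table if and only if some Markov decision process (MDP) on the same observations has the same expected visit counts under every pure policy. If no such MDP exists, then *every* pure policy is a strict, suboptimal equilibrium for some reward table.

For processes with $H$ stages and at most $A$ actions per observation, this converse is stable, uniformly in the number of observations. If no strict equilibrium loses more than $\alpha$ for rewards bounded by one, the visit counts are within $O_{A,H}(1/\sqrt{\log(1/\alpha)})$ of those of an MDP as $\alpha\to0$. A three-stage construction shows that no such uniform bound can be better than a power of $1/\log(1/\alpha)$.

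## Introduction

A table-lookup reinforcement learning (RL) system can be viewed as a team of automata, one per observation, each trying to improve its own action. In an MDP this decentralisation costs nothing. A policy that no single automaton can improve is optimal (Howard 1960; Witten 1977; Wheeler & Narendra 1986), a property known as *group rationality*.

RL is often used where the observations are not Markov. Pendrith and McGarity (1997) showed that undiscounted actual returns then still make the optimal policies equilibria. They also listed three properties that make Markov domains suitable for hill-climbing:

- there are no suboptimal equilibria;
- the optimal policies form one connected plateau;
- partial policy iteration improves monotonically.

They gave a two-automaton example with a suboptimal equilibrium. An example leaves open how far the good behaviour extends. There might be a large class of non-Markov games, unlike any MDP, on which local improvement is still globally reliable.

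In this paper we show that there is no such class, if reliability is required for all rewards. Under the reachability assumption stated below, each of the three properties alone forces the game to be exactly the game of an MDP (Theorem 1). Theorem 2 treats stochastic policies. Theorems 3 and 4 show that, for staged processes, the conclusion survives approximation with no dependence on the number of observations, and that the price of this uniformity is logarithmic.

Earlier work gives sufficient conditions and counterexamples. Lauritzen and Nilsson (2001) give a graphical condition under which single policy updates solve an influence diagram. Bhandari and Russo (2024) give conditions under which policy gradient has no suboptimal stationary points. Müller and Montúfar (2022) describe the geometry of visit frequencies under partial observability and bound the number of critical points. Toro Icarte et al. (2020) ask which conditions on an agent's memory guarantee a global optimum. We know of no earlier converse for arbitrary history-dependent processes. The closest results in spirit characterise matroids by the success of the greedy algorithm (Edmonds 1971) and gross substitutes by the success of local search (Gul & Stacchetti 1999).

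## Learning Automata Games

There is a finite set $S$ of observations and a finite action set $A_s$ for each $s\in S$. The pairs $e=(s,a)$ are the *entries* of the lookup table, and $E$ is the set of entries. After each action, the environment draws the next observation or ends the episode. Its law may depend on the whole history, as in the hPOMDPs of Pendrith and McGarity.

A policy $\pi$ chooses action $a$ at $s$ with probability $\pi(a|s)$. Let $d^\pi(e)$ be the expected number of times $e$ is played in an episode, which we assume finite. For $x\in\mathbb R^E$ and $Y\subseteq S$, write $x(s)=\sum_a x(s,a)$ and $x(Y)=\sum_{s\in Y}x(s)$. Then

$$d^\pi(s,a)=d^\pi(s)\,\pi(a|s). \tag{1}$$

A *reward table* is any $r\in\mathbb R^E$, and the value of $\pi$ is $J_r(\pi)=\langle r,d^\pi\rangle$. A history-dependent reward with finitely many values can be represented by one-action observations that announce it. Discounting can be represented by random termination.

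Throughout we assume **reachability**: $d^\pi(s)>0$ for every $s$ and $\pi$. The Markov theorem already needs such an assumption, because an automaton that is never visited can keep a bad action. Exploring starts of any positive probability suffice, and none of our bounds depends on that probability.

For a pure (deterministic) policy $\sigma$, we write $e\in\sigma$ if $e=(s,\sigma(s))$. For $e=(s,a)\notin\sigma$, the policy $\sigma^e$ is $\sigma$ with its action at $s$ changed to $a$. We call $\sigma$ an *equilibrium* if $J_r(\sigma^e)\le J_r(\sigma)$ for all $e\notin\sigma$, and a *strict* one if all these inequalities are strict. By Lemma 2 of Pendrith and McGarity, these equilibria are their learning equilibria for undiscounted first-visit returns.

Unless stated otherwise, "optimal" means optimal among pure policies. A *trap* is a strict equilibrium that is not optimal.

## Markov Twins

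An MDP $M$ on the same table is given by initial probabilities $\mu(s)$ and transition probabilities $q(s'|e)$. Missing mass ends the episode; in particular, an episode may be empty. We require termination under every policy. The visit counts $d_M^\pi$ are then the unique solution of (1) and the flow equations

$$x(s)=\mu(s)+\sum_e q(s|e)\,x(e). \tag{2}$$

We call $M$ a *Markov twin* for a class $\Pi$ of policies if $d_M^\pi=d^\pi$ for all $\pi\in\Pi$. The process and its twin then define the same game on $\Pi$, for every reward table at once.

A twin need not be the one-step model that a temporal differences (TD) learner estimates. Consider a process that shows $s_1$, where action $a\in\{0,1\}$ is chosen, and then a one-action observation $s_2$. Finally it shows $y_a$ with probability $3/4$ and $y_{1-a}$ otherwise. This process is not Markov, but the MDP that shows $s_2$ before $s_1$ is a twin. Give reward $1$ at $y_1$ and reward $1/4$ for action 0 at $s_1$:

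| action at $s_1$ | true value | one-step TD value |
|---|---|---|
| 0 | $1/2$ | $1/4+V(s_2)$ |
| 1 | $3/4$ | $V(s_2)$ |

The game is group rational, yet one-step TD always prefers the wrong action.

More generally, suppose each entry adds a random batch of observations to an agenda, with a law depending only on that entry. The environment works through the agenda in any order it likes. If every observation can be on the initial agenda, Lemma 2 below supplies a twin, however long the delays.

## A Visit-Count Framework

Fix a pure policy $\sigma$. For $e\notin\sigma$, define the *marginal visit vector*

$$t_e=\frac{d^{\sigma^e}-d^\sigma}{d^{\sigma^e}(e)}.$$

It equals 1 at $e$ and 0 at every other entry outside $\sigma$. The vectors $t_e$ are therefore linearly independent, and there are $D=|E|-|S|$ of them. The *advantage* $\langle r,t_e\rangle$ has the sign of $J_r(\sigma^e)-J_r(\sigma)$.

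Define the *defect*

$$\Delta^\sigma(\pi)=d^\pi-d^\sigma-\sum_{e\notin\sigma}d^\pi(e)\,t_e.$$

It vanishes at every entry outside $\sigma$. If it vanishes altogether, then

$$J_r(\pi)-J_r(\sigma)=\sum_{e\notin\sigma}d^\pi(e)\,\langle r,t_e\rangle, \tag{3}$$

which for MDPs is the performance difference identity (Kakade & Langford 2002).

## Analysis of Group Rationality

We begin with three lemmas. The first shows how to turn a defect into a reward table.

**Lemma 1** *Given $c\in\mathbb R^E$ and $\epsilon\in\mathbb R$, set $r(e)=c(e)$ for $e\in\sigma$, and $r(e)=c(e)-\langle c,t_e\rangle-\epsilon$ otherwise. Then every advantage at $\sigma$ equals $-\epsilon$, and*

$$J_r(\pi)-J_r(\sigma)=\langle c,\Delta^\sigma(\pi)\rangle-\epsilon\sum_{e\notin\sigma}d^\pi(e).$$

**Proof** The vector $r-c$ is supported outside $\sigma$. There $t_e$ is the indicator of $e$ and $d^\sigma$ is zero. Both claims follow by substitution. □

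The second lemma turns nonnegative coefficients, whose sums may exceed one, into probabilities. It combines the transformations of Veinott (1969) and Schweitzer (1971).

**Lemma 2** *Let $b(s)\ge0$ and $p(s'|e)\ge0$. Suppose that, for every pure $\sigma$, the matrix $P_\sigma(s,s')=p(s'|s,\sigma(s))$ has spectral radius less than one. Then there is an MDP whose flow equations are equivalent to*

$$x(s)=b(s)+\sum_e p(s|e)\,x(e). \tag{4}$$

**Proof** Let $w^\sigma=(I-P_\sigma)^{-1}\mathbf 1\ge\mathbf 1$. Choose $\sigma$ to maximise $\sum_s w^\sigma(s)$, and put $w=w^\sigma$. We claim that for every entry,

$$w(s)\ge1+\sum_{s'}p(s'|s,a)\,w(s').$$

If $e=(s,a)$ violated this by $h>0$, then $(I-P_{\sigma^e})(w^{\sigma^e}-w)=h\mathbf 1_s$. This gives $w^{\sigma^e}\ge w+h\mathbf 1_s$, contrary to the choice of $\sigma$.

For small $\theta>0$, define

$$\mu(s)=\theta w(s)b(s),\qquad q(s'|s,a)=(1-\theta w(s))\,\mathbf 1[s'=s]+\theta w(s')\,p(s'|s,a).$$

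These numbers are nonnegative, $\mu$ has mass at most one, and each row of $q$ sums to at most $1-\theta$. After cancellation, equation (2) at $s$ is equation (4) multiplied by $\theta w(s)$. □

The third lemma shows that a dimension count is enough to produce a twin. Its choice of coefficients is close to the theory of hidden Minkowski matrices (Morris & Lawrence 1988).

**Lemma 3** *Let $\Pi$ contain all pure policies. There is a Markov twin for $\Pi$ if and only if the vectors $d^\pi$, $\pi\in\Pi$, lie in an affine space of dimension $D$. In that case $\Delta^\sigma(\pi)=0$ for all pure $\sigma$ and all $\pi\in\Pi$.*

**Proof** The $|S|$ equations (2) are independent, since the columns belonging to any pure policy form an invertible matrix. So a twin confines the visit counts to an affine space of dimension $D$.

Conversely, suppose they lie in such a space $F$. For any pure $\sigma$, the $D$ vectors $t_e$ are independent and parallel to $F$, so they span its directions. Thus $\Delta^\sigma(\pi)$ is a combination of the $t_e$. It vanishes outside $\sigma$, so it is zero.

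Now use a different base policy for each observation. Given $s$, choose a pure $\sigma$ that minimises $d^\sigma(s)$. Put $b(s)=d^\sigma(s)>0$. Put $p(s|e)=t_e(s)$ for $e\notin\sigma$, and $p(s|e)=0$ for $e\in\sigma$. Minimality gives $p(s|e)\ge0$. Since $\Delta^\sigma(\pi)=0$, every $d^\pi$ with $\pi\in\Pi$ satisfies (4) at $s$.

For any pure $\sigma'$, the positive row vector $x=(d^{\sigma'}(s))_s$ therefore satisfies $xP_{\sigma'}=x-b<x$. So $P_{\sigma'}$ has spectral radius less than one, and Lemma 2 gives an MDP $M$. Each $d^\pi$ solves (1) and the flow equations of $M$, and hence equals $d_M^\pi$. □

**Theorem 1** *Under reachability, the following are equivalent.*

*(a) For every reward table, every equilibrium is optimal.*

*(b) For every reward table, the optimal pure policies are connected by changes at one observation at a time.*

*(c) For every reward table and pure policy, making one or more changes at distinct observations, each a strict improvement on its own, is a strict improvement.*

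*(d) Some pure policy is not a trap for any reward table.*

*(e) The process has a Markov twin for the pure policies.*

*If these fail, then for every pure $\sigma$ and every $\xi>0$ there is a nonempty open set of reward tables for which $\sigma$ is a trap and*

$$\max J_r-J_r(\sigma)>\left(\tfrac12-\xi\right)(\max J_r-\min J_r),$$

*the extrema being taken over pure policies.*

**Proof** Assume (e). By Lemma 3, identity (3) holds, and (a) and (c) follow at once. If $\sigma$ is optimal, (3) and reachability show that the optimal policies are exactly those whose entries outside $\sigma$ have advantage zero. They form a product set, which gives (b). Clearly (a) implies (d).

Now suppose (e) fails, and fix any pure $\sigma$. If $\Delta^\sigma$ vanished on all pure policies, their visit counts would lie in $d^\sigma+\operatorname{span}\{t_e\}$, and Lemma 3 would give a twin. So $\langle c,\Delta^\sigma(\pi)\rangle>0$ for some $c$ and some pure $\pi$.

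Apply Lemma 1 with this $c$ and a small $\epsilon>0$. Then $\sigma$ is a strict equilibrium and $J_r(\pi)>J_r(\sigma)$. Since $\sigma$ was arbitrary, (d) fails.

Apply Lemma 1 instead with $-c$ and a small $\epsilon<0$. Every single change from $\sigma$ is then a strict improvement, but $J_r(\pi)<J_r(\sigma)$. So (c) fails.

Suppose that (b) held, and consider the convex hull of the visit counts of pure policies. Each pure policy gives a distinct vertex, since it uniquely minimises the total count of entries outside itself. Each edge is the maximising set of some reward table, which therefore has exactly two optimal pure policies. By (b), every edge at $d^\sigma$ leads to some $d^{\sigma^e}$. A polytope lies in the cone generated by its edges at a vertex, so the hull lies in $d^\sigma+\operatorname{span}\{t_e\}$. Lemma 3 then gives a twin, a contradiction.

For the last claim, the function $\langle c,\Delta^\sigma(\cdot)\rangle$ is nonconstant and is zero at $\sigma$. Replacing $c$ by $-c$ if necessary, its maximum is at least half its range. Apply Lemma 1 with a small $\epsilon>0$. All the required inequalities are strict, so they persist for nearby tables. □

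Thus the example of Pendrith and McGarity is representative of every process without a twin. Relative to the range of available values, there is no mild way to fail: the worst trap loses essentially half the range or more.

The next question is whether the twin also describes stochastic policies. If no observation can occur twice in an episode, each $d^\pi$ is an average of the counts of pure policies, and Lemma 3 shows that it does. In general we have the following dichotomy.

**Theorem 2** *Assume reachability, and that $\pi\mapsto d^\pi$ is differentiable at the pure policies. This holds for episodes of bounded length, and for finite POMDPs that terminate under every policy. Exactly one of the following is true.*

*(i) There is a Markov twin for all stochastic policies. For every reward table, every local maximum over stochastic policies is global.*

*(ii) Every pure policy is, for some reward table, a strict local maximum over stochastic policies that is not global.*

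**Proof** Suppose there is a twin. Then $\pi\mapsto d^\pi$ is a homeomorphism onto the convex set of nonnegative solutions of (2), with inverse given by (1). On this set $J_r$ is linear, so (i) holds.

Otherwise fix a pure $\sigma$, and define $\tilde t_e$ by

$$d^\pi=d^\sigma+\sum_{e=(s,a)\notin\sigma}\pi(a|s)\,d^\sigma(s)\,\tilde t_e+o(\|\pi-\sigma\|).$$

By (1), $\tilde t_e$ is again the indicator of $e$ outside $\sigma$. So Lemma 1 holds with $\tilde t_e$ and the corresponding defect $\tilde\Delta^\sigma$. By Lemma 3, $\tilde\Delta^\sigma(\pi)\ne0$ for some $\pi$. Take $c=\tilde\Delta^\sigma(\pi)$ and a small $\epsilon>0$. Every feasible direction at $\sigma$ then has a negative derivative, while $J_r(\pi)>J_r(\sigma)$. □

## Nearly Group Rational Processes

A practitioner can tolerate equilibria that lose a little. We now ask whether a small absolute loss, for bounded rewards, still forces a nearly Markov model.

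Call a process *$H$-staged* if $S=S_1\cup\dots\cup S_H$ is a partition and the stage strictly increases along every episode. Define

$$\alpha=\sup\{\max J_r-J_r(\sigma):\ \|r\|_\infty\le1,\ \sigma\text{ a strict equilibrium for }r\},$$

$$\delta=\inf_M\ \sup_\pi\ \|d^\pi-d_M^\pi\|_1.$$

Here $M$ ranges over all MDPs on the same table, staged or not, and $\pi$ ranges over all stochastic policies. Thus $\delta$ is the worst error in value, over all policies and all rewards bounded by one, of the best single Markov model.

**Theorem 3** *For an $H$-staged process satisfying reachability, with at most $A$ actions per observation,*

$$\delta\le C\min\left\{|S|\,\alpha,\ \frac{1}{\sqrt{\log(2+1/\alpha)}}\right\},$$

*where $C$ depends only on $A$ and $H$.*

The proof of Lemma 3 used a different base policy for each observation, so its errors would add up over $S$. To avoid this we group the observations by a random sample of tests, an idea related to weak regularity (Frieze & Kannan 1999).

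Let $\nu$ be the uniform policy and $B=A^H$. Every event has probability at most $B$ times its probability under $\nu$, whatever the policy. Fix a stage $k$, and let $E_{<k}$ be the set of entries at earlier stages. For $Y\subseteq S_k$ and $e\in E_{<k}$, let $\kappa(Y|e)$ be the probability under $\nu$ of visiting $Y$, given that $e$ is played.

**Lemma 4** *In the setting of Theorem 3, put $\eta=3H(1+2ABH)\alpha$. For each $Y\subseteq S_k$ there are numbers $0\le b_Y\le Bd^\nu(Y)$ and $0\le p_Y(e)\le B\kappa(Y|e)$ such that, for every $\pi$,*

$$\Big|d^\pi(Y)-b_Y-\sum_{e\in E_{<k}}p_Y(e)\,d^\pi(e)\Big|\le\eta.$$

**Proof** Let $\sigma$ be pure and $e=(s,a)\notin\sigma$. The policies $\sigma$ and $\sigma^e$ differ only on episodes that visit $s$, and these have probability $d^{\sigma^e}(e)$. Hence $\|t_e\|_1\le2H$. For $\|c\|_\infty\le1$, the table of Lemma 1 thus has norm at most $1+2H+\epsilon$. Letting $\epsilon\downarrow0$ and maximising over $c$ gives

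$$\|\Delta^\sigma(\pi)\|_1\le3H\alpha$$

for pure $\pi$. Averaging extends this to all $\pi$.

Now let $\sigma$ minimise $d^\sigma(Y)$, and put $b_Y=d^\sigma(Y)$. Put $g(e)=t_e(Y)\ge0$ for $e\notin\sigma$, and $g(e)=0$ otherwise. Actions at stage $k$ or later cannot affect visits to $Y$, so $g$ is supported on $E_{<k}$. For every $\pi$,

$$|d^\pi(Y)-b_Y-\langle g,d^\pi\rangle|\le3H\alpha. \tag{5}$$

Set $p_Y(e)=\min\{g(e),B\kappa(Y|e)\}$. It remains to bound the effect of this truncation.

The truncated entries can be split into at most $AH$ sets, each lying in one stage and containing at most one entry per observation. Let $U$ be one such set, in stage $h$. Let $\pi'$ follow $\nu$ before stage $h$ and $\sigma$ from stage $h$ on. Let $\pi''$ be the same, except that it plays the entries of $U$. Then

$$\langle g,d^{\pi''}-d^{\pi'}\rangle=\sum_{(s,a)\in U}d^\nu(s)\,g(s,a).$$

The difference $d^{\pi''}(Y)-d^{\pi'}(Y)$ is at most the probability that $\pi''$ plays an entry of $U$ and visits $Y$. That probability is at most $\sum_{(s,a)\in U}d^\nu(s)B\kappa(Y|s,a)$. Applying (5) to both policies gives

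$$\sum_{(s,a)\in U}d^\nu(s)\,(g-p_Y)(s,a)\le6H\alpha.$$

Since $d^\pi(s,a)\le Bd^\nu(s)$, we obtain $0\le\langle g-p_Y,d^\pi\rangle\le6ABH^2\alpha$. Together with (5), this proves the lemma. □

**Proof of Theorem 3** Fix $k$. Let $G$ be the compact convex set of coefficients satisfying $0\le b(y)\le Bd^\nu(y)$ and $0\le p(y|e)\le B\kappa(y|e)$, for $y\in S_k$ and $e\in E_{<k}$. Each element of $G$ has residuals

$$R^\pi(y)=d^\pi(y)-b(y)-\sum_{e\in E_{<k}}p(y|e)\,d^\pi(e).$$

Let $\rho_k=\min_G\max_\pi\|R^\pi\|_1$. The maximum is attained at a pure policy, since $R^\pi$ is affine in $d^\pi$. Lemma 4 applied to singletons gives $\rho_k\le|S|\eta$.

For the other bound, the minimax theorem gives a distribution on pairs $(\pi,f)$, with $\pi$ pure and $f\in\{\pm1\}^{S_k}$, such that

$$\mathbb E\langle f,R^\pi\rangle\ge\rho_k\quad\text{for every element of }G.$$

Draw $m$ independent pairs $(\pi_i,f_i)$. Write $\operatorname{dev}$ for the absolute difference between a sample mean and its expectation. Simultaneously for all elements of $G$,

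$$\operatorname{dev}\langle f,R^\pi\rangle\le\operatorname{dev}\sum_y f(y)d^\pi(y)+B\sum_y d^\nu(y)\operatorname{dev}f(y)+B\sum_{y,e}\kappa(y|e)\operatorname{dev}\big(f(y)d^\pi(e)\big).$$

A variable bounded in absolute value by $K$ has expected deviation at most $K/\sqrt m$. We have $d^\pi(S_k)\le1$, $\sum_y\kappa(y|e)\le1$, $d^\pi(e)\le Bd^\nu(e)$ and $\sum_e d^\nu(e)\le H$. So the right side has expectation at most $(1+B+B^2H)/\sqrt m$. Fix a sample for which it is no larger than this.

The functions $f_1,\dots,f_m$ are constant on the cells of a partition of $S_k$ into at most $2^m$ sets $Y$. Apply Lemma 4 to each cell. Divide $b_Y$ among $y\in Y$ in proportion to $d^\nu(y)$, and divide $p_Y(e)$ in proportion to $\kappa(y|e)$. The resulting coefficients belong to $G$, and they satisfy $\langle f_i,R^{\pi_i}\rangle\le2^m\eta$ for every $i$. Therefore

$$\rho_k\le2^m\eta+\frac{1+B+B^2H}{\sqrt m}.$$

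For $0<\alpha<1/2$, take $m=\lceil\frac12\log_2(1/\alpha)\rceil$. This gives $\rho_k=O_{A,H}(1/\sqrt{\log(1/\alpha)})$.

Collect minimising coefficients for all stages. They lead only to later stages, so each $P_\sigma$ is nilpotent and Lemma 2 gives an MDP $M$. Let $\epsilon_k$ be the $\ell_1$ distance between $d^\pi$ and $d_M^\pi$ on stage $k$. Then $\epsilon_k\le\rho_k+B\sum_{h<k}\epsilon_h$, and so

$$\delta\le H(1+B)^H\max_k\rho_k.$$

The linear bound covers $\alpha=0$. For $\alpha\ge1/2$ the logarithmic bound follows from $\delta\le H$. □

### The Logarithm Is Necessary

One might expect a better argument to give a power of $\alpha$ in place of the logarithm. This is impossible even with three stages.

**Theorem 4** *There is an absolute constant $c_1>0$ such that, for every integer $j\ge1$, some 3-staged process satisfying reachability, with at most three actions per observation, has $\alpha\le2^{-j}$ and $\delta\ge c_1j^{-40}$.*

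The construction starts from a signed joint distribution with nonnegative marginals, of the kind introduced by Margenau and Hill (1961). For $(u,v)\in Q=[-1,1]^2$, define

$$\begin{pmatrix}\phi_{11}&\phi_{12}\\\phi_{21}&\phi_{22}\end{pmatrix}=\frac14\begin{pmatrix}u(u+v)&v(u+v)\\u(u-v)&v(v-u)\end{pmatrix}.$$

The row sums are $(u\pm v)^2/4$, and the column sums are $u^2/2$ and $v^2/2$. Each $|\phi_\tau|$ is at most $1/2$, and $\phi_0=1-\sum_\tau\phi_\tau$ lies in $[0,1]$. Put $\chi_{11}=\chi_{22}=1$ and $\chi_{12}=\chi_{21}=-1$. Adding a multiple of $\chi$ to $\phi$ leaves the row and column sums unchanged.

**Lemma 5** *There is an absolute constant $c_0>0$ with the following property. For each $j\ge1$, with $\beta=c_0j^{-8}$, there are four nonnegative measures $m_\tau$ on $Q$, of combined mass one, such that*

$$\sum_\tau\int\phi_\tau\,dm_\tau\le-\beta,\qquad\sum_\tau\chi_\tau\int g\,dm_\tau=0$$

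*for every polynomial $g$ of degree at most $j$.*

**Proof** No quadratic form $g_2$ makes all four forms $\phi_\tau+\chi_\tau g_2$ nonnegative. Each would be bounded by its row sum and by its column sum, so it would vanish on two distinct lines. A nonnegative quadratic form in two variables with that property is zero, whereas the row sums are not. By compactness, there is $\epsilon_0\in(0,1]$ such that no quadratic form makes all four at least $-\epsilon_0$ on $Q$. Take $c_0=\epsilon_0^2/8$.

Suppose a polynomial $g$ of degree at most $j$ satisfied $\phi_\tau+\chi_\tau g>-\beta$ on $Q$ for all $\tau$. Then $|g|\le1$ on $Q$, and $|g(0)|<\beta$. Let $g_2$ be its homogeneous quadratic part.

Markov's inequality states that $\|h'\|_\infty\le j^2\|h\|_\infty$ on $[-1,1]$ for polynomials $h$ of degree at most $j$. Apply it four times to $\rho\mapsto g(\rho z)$, for $z\in Q$. Taylor's theorem gives, for $0<\rho\le1$,

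$$\left|\tfrac12\big(g(\rho z)+g(-\rho z)\big)-g(0)-\rho^2g_2(z)\right|\le j^8\rho^4.$$

Since $\phi_\tau(\pm\rho z)=\rho^2\phi_\tau(z)$, it follows that

$$\phi_\tau(z)+\chi_\tau g_2(z)\ge-2\beta/\rho^2-j^8\rho^2.$$

For $\rho^2=\epsilon_0/(2j^8)$ the right side is $-\epsilon_0$, a contradiction.

So the affine space of functions $\phi+\chi g$ on four copies of $Q$ misses the open convex set of continuous functions everywhere greater than $-\beta$. Separate the two by the Hahn–Banach theorem. The separating functional is a nonnegative measure that annihilates every $\chi g$. Normalising its mass to one gives the lemma. □

**Proof of Theorem 4** We hide the interaction between two actions in high-degree terms, using the pattern matrix method of Sherstov (2011).

*The process.* Put $k=\lceil1/\beta\rceil$ and $L=8k$. A stage-3 observation is an array $y$ of signs with $2k$ rows and $L$ columns. A *context* $i$ selects one cell in each row, so there are $n=L^{2k}$ contexts.

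An episode starts at a uniformly random context $i$, with actions 0, 1 and 2. Action 0 ends the episode. The others lead to an observation $i'$, with actions 1 and 2.

After the action pair $\tau$, the episode ends with probability $1-m_\tau(Q)$. Otherwise the environment draws $(u,v)$ from the normalised measure $m_\tau$ and shows an array $y$ of independent signs. The selected cells in the first $k$ rows have mean $u$, the other selected cells have mean $v$, and all remaining cells have mean zero. There is one action at $y$, and it ends the episode. Let $W_\tau(i,y)$ be the probability of seeing $y$ after $\tau$ in context $i$.

For reachability, add exploring starts of arbitrarily small probability. These begin at a uniformly random $y$, or at a uniformly random $i'$ as though action 1 had been played at $i$.

*Every equilibrium is nearly optimal.* Let $\|r\|_\infty\le1$, and put

$$\Psi_i(y)=\sum_\tau\chi_\tau W_\tau(i,y),\qquad\epsilon_i=\Big|\sum_y\Psi_i(y)r(y)\Big|.$$

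The difference in value between the two actions at $i'$ changes by exactly $\epsilon_i$ in absolute value when the preceding action changes from 1 to 2. An equilibrium action at $i'$ is best after at least one of these preceding actions, so it is within $\epsilon_i$ of best after either. The action at $i$ is a best reply to it. The total loss is thus at most $\frac1n\sum_i\epsilon_i$.

Expanding the product distribution of $y$,

$$2^{2kL}\,\Psi_i(y)=\sum_{T\subseteq\{1,\dots,2k\}}\psi_T\prod_{h\in T}y_{h,i_h}.$$

Here $\psi_T$ is the integral of a monomial of degree $|T|$ against $\sum_\tau\chi_\tau m_\tau$. Hence $|\psi_T|\le1$, and $\psi_T=0$ when $|T|\le j$.

Average these functions over $i$ with arbitrary signs, and call the result $\Phi$. Each $T$ contributes $L^{|T|}$ distinct monomials to $\Phi$, with coefficients at most $L^{-|T|}$ in absolute value. For uniform $y$, Parseval's identity gives

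$$\mathbb E\,\Phi^2\le\sum_{l>j}(2k/L)^l\le4^{-j}.$$

For a suitable choice of signs, $\frac1n\sum_i\epsilon_i=\mathbb E[\Phi r]\le2^{-j}$. Thus $\alpha\le2^{-j}$.

*A signed mixture of policies.* Exploring starts change $\delta$ by an arbitrarily small amount, so we omit them from here on. Let $\hat u(i,y)$ and $\hat v(i,y)$ be the means of the selected signs in the first and last $k$ rows.

Say that a policy is *idle* in context $i$ if it plays 0 at $i$ and plays uniformly at $i'$. For each ordered pair of cells and each $\tau$, take the policy that plays $\tau$ in the contexts selecting both cells and is idle elsewhere. Include also the policy that is idle everywhere. Index these policies by $\omega$.

Expand $\phi_\tau(\hat u,\hat v)$ as a sum of products of two signs. This gives weights $\lambda_\omega(y)$, of absolute value at most $1/(4k^2)$, such that in every context $i$ the policies playing $\tau$ have total weight $\phi_\tau(\hat u,\hat v)$. Give the everywhere idle policy the weight that makes $\sum_\omega\lambda_\omega(y)=1$. The policies idle in context $i$ then have total weight $\phi_0(\hat u,\hat v)$. There are bounds $|\lambda_\omega(y)|\le\bar\lambda_\omega$, independent of $y$, with $\sum_\omega\bar\lambda_\omega\le\Lambda=9L^2$.

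Put $\zeta=\beta/20$. For $\theta\in[0,1-\zeta]^n$, let $\omega^\theta$ follow $\omega$ with probability $\theta_i$ at each of $i$ and $i'$, and play uniformly otherwise. Define

$$X^y=\sum_\omega\lambda_\omega(y)\,d^{\omega^\theta}.$$

We need two facts about these vectors. First, for every entry $e$ at $i$ or $i'$,

$$nX^y(e)\ge\zeta^2/3. \tag{6}$$

At $i$, the left side is $(1-\theta_i)/3$ plus $\theta_i$ times either $\phi_0$ or a row sum. At $i'$, put $h=2(1-\theta_i)/3$ and let $z\ge0$ be the column sum for the action in question. The left side is then

$$(\theta_i+h)\Big(\theta_iz+\tfrac12(1-\theta_i)(1-\phi_0)\Big)+\tfrac12h\phi_0\ \ge\ \tfrac13(1-\theta_i)^2.$$

Second,

$$\sum_yX^y(y)\le-\frac{3\beta}4+\frac6n\sum_i(1-\theta_i). \tag{7}$$

Indeed, if every $\theta_i$ were 1, the left side would be $\sum_\tau\int\mathbb E\,\phi_\tau(\hat u,\hat v)\,dm_\tau$. Sampling biases each $\phi_\tau$ by at most $1/(4k)$, so by Lemma 5 this is at most $-3\beta/4$. The uniform play changes the probability of each action pair by at most $2(1-\theta_i)$. Since $\phi_0+\sum_\tau|\phi_\tau|\le3$ and $\sum_{\tau,y}W_\tau(i,y)=1$, inequality (7) follows.

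*No MDP is close.* Suppose an MDP $M$ has $\sup_\pi\|d^\pi-d_M^\pi\|_1\le\zeta^3/(6\Lambda)$. Define $X_M^y$ from $M$ in the same way as $X^y$, and put

$$\operatorname{err}_i(\theta)=n\sum_\omega\bar\lambda_\omega\sum_{e\text{ at }i\text{ or }i'}\big|d^{\omega^\theta}(e)-d_M^{\omega^\theta}(e)\big|.$$

These functions are continuous in $\theta$, and their average over $i$ is at most $\zeta^3/6$. By Brouwer's theorem we can choose $\theta$ so that, for every $i$,

$$\theta_i=(1-\zeta)\min\Big\{1,\max\big\{0,\,2-6\operatorname{err}_i(\theta)/\zeta^2\big\}\Big\}.$$

If $\theta_i>0$, then $\operatorname{err}_i<\zeta^2/3$. By (6), $X_M^y$ is then nonnegative at all entries of $i$ and $i'$.

Let $Z$ consist of the remaining observations: the arrays, and the $i,i'$ with $\theta_i=0$. All the policies $\omega^\theta$ agree on $Z$. Since the weights sum to one, $X_M^y$ satisfies the flow equations of $M$. Its observation counts on $Z$ therefore solve $x=b+xP$, where $b\ge0$ and $P$ is the transition matrix of $M$ within $Z$ under the common policy. As $M$ terminates, $x=b\sum_{l\ge0}P^l\ge0$. In particular, $X_M^y(y)\ge0$ for every $y$.

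On the other hand, $\theta_i<1-\zeta$ requires $\operatorname{err}_i>\zeta^2/6$. This holds for at most a fraction $\zeta$ of the contexts, so the average of $1-\theta_i$ is at most $2\zeta$. By (7),

$$\sum_yX_M^y(y)\le\sum_yX^y(y)+\zeta^3/6\le-\tfrac34\beta+13\zeta<0,$$

a contradiction.

Thus $\delta\ge\zeta^3/(6\Lambda)$, which is of order $\beta^5$, and so of order $j^{-40}$. Sufficiently rare exploring starts preserve half of this bound. □

## From Total to Average Rewards

Wheeler and Narendra proved group rationality for the average reward in ergodic MDPs. The converse holds in that setting too.

**Corollary 1** *In a continuing process, let $d^\pi$ denote the long-run expected frequencies of the entries. Assume that these exist for every pure policy and that every observation has positive frequency. Then Theorem 1 holds for the average reward, with the twin an ergodic MDP having the same frequencies.*

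**Proof** The proofs of Lemmas 1 and 3 and Theorem 1 use only (1) and reachability. When (a)–(d) hold, they give a terminating MDP with $\mu>0$ whose visit counts are the frequencies $d^\pi$. Whenever it terminates, restart it from the normalised distribution $\mu$. All transition probabilities become positive. Summing (2) shows that the total terminating flow equals the mass of $\mu$, so $d^\pi$ is stationary for the new chain.

Conversely, the frequencies of an ergodic MDP satisfy $|S|-1$ independent balance equations and one normalisation. They lie in an affine space of dimension $D$, and Lemma 3 applies. □

## Conclusions

Under reachability, the processes whose pure equilibria are optimal for all rewards are exactly those with a Markov twin. They include processes with long hidden delays, on which actual returns are reliable and one-step TD can fail. In every other process, every pure policy is a trap for some reward table. For a fixed number of stages and actions, approximate group rationality forces an approximate twin, with a dimension-free error that is polylogarithmic in the worst case.

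These results concern all reward tables together, and they do not exclude a benign landscape for one particular reward. The exponent of the logarithm remains to be determined, between $1/2$ and $40$. It is also open whether Theorem 3 extends to processes that revisit observations, and whether its constant can be made polynomial in the horizon.
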